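# On the Number of Greedy Steps Needed by Policy Search when only the Optimal Policy is Covered

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov Decision Processes with horizon $H=1/(1-\gamma)$. The algorithms considered call an $\epsilon$-approximate greedy operator on values computed from its earlier answers, and output a combination of these answers. Examples are Direct, Conservative and Non-Stationary Direct Policy Iteration (DPI, CPI, NSDPI). We assume that the optimal policy, from any state, is covered by the sampling distribution after $\tau$ steps, and that its value varies by a bounded amount over covered distributions. Nothing is assumed about other policies.

For a fixed normalized accuracy and small $\epsilon$, we determine how the number of calls grows with $H$. It is $\tau\log_2H\pm O(1)$ if the output may be non-stationary. If the output is a stationary mixture with state-independent weights, as in CPI, it is $\Theta(\log^2H)$ for $\tau=1$ and $\Theta(H^{2-2/\tau})$ for $\tau\ge2$. The lower bounds use MDPs with many actions. They allow arbitrary query distributions and hold with single-policy concentrability constants equal to 1. For $\tau=1$ they are matched by simple variants of NSDPI and CPI. For $\tau\ge2$ the matching schemes use side information about the MDP.

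## 1 Introduction

Classical guarantees for approximate Dynamic Programming require a sampling distribution $\nu$ that covers the states visited by all policies (Munos, 2003). CPI (Kakade and Langford, 2002) and Policy Search by Dynamic Programming (Bagnell et al., 2003) only need it to cover an optimal policy $\pi_*$. Scherrer (2013, 2014) ordered the corresponding constants and showed that $K$ iterations of NSDPI give a policy $\pi$ with

$$\mu(v_*-v_\pi)\le \frac{C^{(1)}_{\pi_*}}{1-\gamma}\,\epsilon+2\gamma^KV_{\max},\tag{1}$$

where $C^{(1)}_{\pi_*}$ involves $\pi_*$ only. The second term is small once $K$ exceeds $H$, while the analysis of CPI asks for a higher power of $H$. Both algorithms store one policy per iteration. We ask how far these counts can be reduced if, like the concentrability constant, the time needed to recover from a mistake is measured on $\pi_*$ alone.

Earlier results do not answer this question. Scherrer and Lesner (2012) and Lesner and Scherrer (2015) give tight examples for the amplification of max-norm errors by specific algorithms. The rate $\gamma^K$ is known to be optimal for exact policy mirror descent (Johnson et al., 2023). Lower bounds for Value Iteration under a span condition are due to Goyal and Grand-Clément (2023) and Lee and Ryu (2025), and our restriction on queries plays the role of that condition. Sherman et al. (2025) improve the dependence of CPI on the accuracy. Closest in motivation, Zurek et al. (2025) obtain tabular offline sample bounds that involve only the target policy, and show that one must learn to recover from states that this policy rarely visits.

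Section 2 defines the model. Section 3 treats non-stationary outputs. The rate in (1) is optimal under its own assumption, but a recovery time $\tau$ lowers the number of calls to about $\tau\log_2H$, and no further. Section 4 treats the mixtures produced by CPI, whose cost is polylogarithmic for $\tau=1$ and polynomial as soon as $\tau=2$. When $\pi_*$ returns exactly to $\nu$ in one step, we obtain the minimax loss for both kinds of output and every $K$, up to an additive $\epsilon$.

## 2 Background

MDPs are finite, with rewards $r:\mathcal S\to[0,1]$, so that $V_{\max}=H$. We write $T_\pi v=r+\gamma P_\pi v$, $Tv=\max_\pi T_\pi v$ and $P_*=P_{\pi_*}$. For a discount $\lambda<1$, let

$$v^\lambda_\pi=(I-\lambda P_\pi)^{-1}r,\qquad d^\lambda_{\pi,\rho}=(1-\lambda)\rho(I-\lambda P_\pi)^{-1}.$$

For a finite sequence $\sigma=\pi_1\cdots\pi_k$, let $v_\sigma=T_{\pi_1}\cdots T_{\pi_k}r$ and $P_\sigma=P_{\pi_1}\cdots P_{\pi_k}$. An *instance* consists of an MDP, distributions $\mu$ and $\nu$, and an initial policy $\pi_0$. We measure the normalized loss

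$$\operatorname{loss}(\pi)=\mu(v_*-v_\pi)/H\in[0,1].$$

A *valid answer* to the call $\mathcal G_\epsilon(\rho,v)$ is any deterministic policy $\pi$ with $\rho(Tv-T_\pi v)\le\epsilon$. As in (1), a guarantee must hold for all valid answers.

**Definition 1.** Given $\pi_0,\dots,\pi_k$, let $\mathcal V_k$ be the smallest set of functions that contains $r$ and the constants and is closed under $P_{\pi_0},\dots,P_{\pi_k}$, nonnegative linear combinations, maxima, minima and limits. A *scheme* obtains $\pi_{k+1}=\mathcal G_\epsilon(\rho,v)$ for a distribution $\rho$ and a function $v\in\mathcal V_k$ with values in $[0,H]$. Its choices may be adaptive, random, and based on full knowledge of the MDP. After $K$ calls it outputs one of the following:

- a *switching policy*, which at each time selects one of $\pi_0,\dots,\pi_K$ by any history-dependent randomized rule;
- a *mixture* $\sum_iw_i\pi_i$, which at each time independently selects $\pi_i$ with probability $w_i$.

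DPI, CPI with any stepsize rule, and NSDPI continued with its own policies are schemes. The first two output mixtures.

**Definition 2.** Let $\tau\ge1$ be an integer, $C\ge1$ and $B\ge0$. Let $\mathcal R$ be the set of distributions $\rho\le C\nu$. An instance belongs to $\mathcal M(\tau,C,B)$ if, for some optimal policy $\pi_*$:

1. $\mu\in\mathcal R$, and $\xi P_*^\tau\in\mathcal R$ for every distribution $\xi$;
2. $\rho v_*-\rho'v_*\le B$ for all $\rho,\rho'\in\mathcal R$.

We write $\mathcal M_\tau=\mathcal M(\tau,1,0)$.

**Remark 1.** For $\tau=1$, the first condition imposes on $\pi_*$ the bound $P(\cdot|s,a)\le C\nu$ that Munos (2003) imposes on all actions. On $\mathcal M_\tau$ we have $P_*^\tau(\cdot|s)=\nu$ and $\mu=\nu=\nu P_*$, so the constants $C_{\pi_*}$ and $C^{(1)}_{\pi_*}$ of Scherrer (2013) equal 1. Our lower bounds are proved on $\mathcal M_\tau$, which is contained in every $\mathcal M(\tau,C,B)$.

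## 3 Non-Stationary Policies

Writing $K=j\tau+c$ with $0\le c<\tau$, define

$$\Lambda_\tau(K)=(\tau+c)2^j-\tau .$$

Thus $\Lambda_1(K)=2^K-1$, and $\Lambda_\tau(K)=K$ when $\tau>K$. This quantity bounds the number of steps during which $K$ answers can be made to perform well.

**Theorem 1.** *For all $\gamma\in(0,1)$, $\tau,K\ge1$ and $\epsilon>0$, there is a deterministic instance in $\mathcal M_\tau$ with the following property. Every scheme making at most $K$ calls can be given valid answers such that every switching policy $\pi$ satisfies*

$$\operatorname{loss}(\pi)\ge\gamma^{\Lambda_\tau(K)+1}-\epsilon .$$

*Proof.* See Appendix A. The MDP records which policies have been played. Playing one of them twice cuts off the reward until $\tau$ more recent policies are played in a row. A new policy cannot be told from $\pi_*$ by any value built from older ones, so it is a valid answer. ∎

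Taking $\tau>K$ shows that no scheme improves the rate $\gamma^K$ in (1) under the assumption $C^{(1)}_{\pi_*}=1$ alone. For small $\tau$, the theorem leaves room for an exponential improvement. The next algorithm achieves it by joining two copies of a good sequence with $\tau$ new policies, trained to recover from wherever the first copy ends. Let $\nu_i=\nu P_*^i$ for $i<\tau$, and $\nu_i=\nu$ for $i\geq\tau$.

> **Algorithm 1: Doubling NSDPI.** Input: integers $m,J\ge0$.
>
> 1. Set $\sigma\leftarrow\varnothing$. For $i=m-1,\dots,0$, prepend $\mathcal G_\epsilon(\nu_i,v_\sigma)$ to $\sigma$.
> 2. Repeat $J$ times:
>    - set $\sigma'\leftarrow\sigma$;
>    - for $i=\tau-1,\dots,0$, prepend $\mathcal G_\epsilon(\nu P_\sigma P_*^i,v_{\sigma'})$ to $\sigma'$;
>    - set $\sigma\leftarrow\sigma\sigma'$.
> 3. Return any switching policy that begins with $\sigma$.

For $\tau=1$ the kernel $P_*$ does not appear, and all query distributions come from rollouts started at $\nu$. With $m=0$, the output is then the classical ruler sequence $\pi_1\pi_2\pi_1\pi_3\pi_1\pi_2\pi_1\cdots$. For $\tau\ge2$ the algorithm must be told where $\pi_*$ goes while it recovers, much as Bagnell et al. (2003) are given baseline distributions.

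**Theorem 2.** *On $\mathcal M(\tau,C,B)$, Algorithm 1 makes $m+\tau J$ calls and its output satisfies*

$$\operatorname{loss}\le C\epsilon+\frac{B+\tau-1}{m+1}+\gamma^{(m+\tau)2^J}.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *(i) On $\mathcal M_1$, the minimax loss of switching policies after $K$ calls is within $\epsilon$ of $\gamma^{2^K}$.*

*(ii) Fix $\tau$, $C$, $B$, $\ell\in(0,1)$ and a small enough $\epsilon>0$. As $\gamma\to1$, the least number of calls that guarantees a switching policy of loss at most $\ell$ on $\mathcal M(\tau,C,B)$ is $\tau\log_2H\pm O(1)$.*

*Proof.* For (i), take $m=0$ and $J=K$. For the upper bound in (ii), take $\epsilon\le\ell/(3C)$, $m=\lceil3(B+\tau-1)/\ell\rceil$ and $J=\lceil\log_2(H\log(3/\ell))\rceil$. For the lower bound, if $\epsilon<1-\ell$, Theorem 1 forces $\Lambda_\tau(K)=\Omega(H)$, while $\Lambda_\tau(K)\le2\tau2^{K/\tau}$. ∎

The query distributions of Algorithm 1 go beyond those of NSDPI. This cannot be avoided.

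**Theorem 3.** *The conclusion of Theorem 1 holds with the bound $\gamma^{K+1}-\epsilon$ in the following cases:*

*(i) on $\mathcal M_1$, for schemes whose query distribution is always $\nu$;*

*(ii) on $\mathcal M_\tau$ with $\tau\ge2$, for schemes whose query distributions are supported on states reachable from $\nu$ with the policies already known.*

*Proof.* See Appendix C. ∎

In particular, DPI and NSDPI need $\Omega(H)$ iterations even on $\mathcal M_1$.

## 4 Stationary Mixtures

A mixture cannot schedule its recovery policies and has to draw them by chance. Define

$$\Gamma(K)=1-\Big(1-\big(1-H^{-1/K}\big)^2\Big)^K .$$

For $K\gg\log^2H$, we have $\Gamma(K)\approx\log^2(H)/K$.

**Theorem 4.** *With the instance and the answers of Theorem 1, every mixture $\pi$ satisfies the following bounds.*

*(i) If $\tau=1$, then $\operatorname{loss}(\pi)\ge\Gamma(K)-\epsilon$.*

*(ii) For every $\tau$ and every $f\in(0,1)$,*

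$$\operatorname{loss}(\pi)\ge1-Hf^\tau-\frac{2+\sqrt{2K+2}}{Hf}-\epsilon .$$

*Proof.* See Appendix D. ∎

The first bound is attained by a version of CPI whose discount grows at each iteration. Increasing the discount during learning is a known idea (François-Lavet et al., 2015; Perdomo et al., 2021). Here the stepsize is tied to it, so that the discounted weight of each earlier policy never changes.

> **Algorithm 2: Annealed CPI.** Input: a mixture $\bar\pi_0$, a discount $\gamma_0\in[0,\gamma)$, an integer $K\geq1$.
>
> 1. Set $q=\big((1-\gamma)/(1-\gamma_0)\big)^{1/K}$.
> 2. For $k=0,\dots,K-1$:
>    - $\pi'\leftarrow\mathcal G_\epsilon\big(d^{\gamma_k}_{\bar\pi_k,\nu},\,v^{\gamma_k}_{\bar\pi_k}\big)$;
>    - $\gamma_{k+1}\leftarrow1-q(1-\gamma_k)$ and $\alpha\leftarrow1-\gamma_k/\gamma_{k+1}$;
>    - $\bar\pi_{k+1}\leftarrow(1-\alpha)\bar\pi_k+\alpha\pi'$.
> 3. Return $\bar\pi_K$.

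**Theorem 5.** *(i) On $\mathcal M_1$, Algorithm 2 with $\gamma_0=0$ has loss at most $\Gamma(K)+\epsilon$.*

*(ii) For all $C$, $B$ and $\ell\in(0,1)$, there are $\gamma_0$, $K_0$ and $\epsilon_0>0$ such that the following holds on $\mathcal M(1,C,B)$ whenever $\gamma>\gamma_0$ and $\epsilon\le\epsilon_0$. Running CPI with discount $\gamma_0$ for at most $K_0$ calls, and then Algorithm 2 with $K=\lceil4\log^2(H)/\ell\rceil$, gives loss at most $\ell$.*

*Proof.* See Appendix E. ∎

The last theorem shows that the second bound of Theorem 4 gives the right exponent. Its scheme computes its queries from the MDP and is not meant to be practical.

**Theorem 6.** *Fix $\tau\ge2$, $C$, $B$, $\ell\in(0,1)$ and $\epsilon\le\ell/(8C)$. For all large enough $H$, a scheme with full knowledge of the MDP outputs a mixture of loss at most $\ell$ on $\mathcal M(\tau,C,B)$ after $O(H^{2-2/\tau})$ calls.*

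*Proof.* See Appendix F. ∎

**Corollary 2.** *(i) On $\mathcal M_1$, the minimax loss of mixtures after $K$ calls is within $\epsilon$ of $\Gamma(K)$.*

*(ii) In the setting of Corollary 1(ii), the least number of calls that guarantees a mixture of loss at most $\ell$ is $\Theta(\log^2H)$ if $\tau=1$, and $\Theta(H^{2-2/\tau})$ if $\tau\ge2$.*

*Proof.* Only the lower bounds in (ii) need an argument. Let $c=(1-\ell)/3$ and $\epsilon\le c$.

For $\tau=1$ we need $1-\Gamma(K)\ge2c$. If $K\le\log H$, then $1-\Gamma(K)=(2-H^{-1/K})^K/H\le2^K/H\to0$. Otherwise $1-H^{-1/K}\ge\log(H)/(2K)$, so $1-\Gamma(K)\le\exp(-\log^2(H)/(4K))$. Hence $K=\Omega(\log^2H)$.

For $\tau\ge2$, the choice $f=(c/H)^{1/\tau}$ gives $2+\sqrt{2K+2}\ge c^{1+1/\tau}H^{1-1/\tau}$. ∎

## 5 Discussion, Conclusion and Future Work

The table gives the optimal number of calls on $\mathcal M(\tau,C,B)$, for a fixed normalized accuracy and small $\epsilon$.

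| Output | Recovery time | Nb. of calls | Information used by the matching scheme | Reference |
|---|---|---|---|---|
| Switching policy | $\tau=1$ | $\log_2H\pm O(1)$ | rollouts | Corollary 1 |
| Switching policy | $\tau\ge2$ | $\tau\log_2H\pm O(1)$ | state distributions of $\pi_*$ | Corollary 1 |
| Mixture | $\tau=1$ | $\Theta(\log^2H)$ | rollouts | Corollary 2 |
| Mixture | $\tau\ge2$ | $\Theta(H^{2-2/\tau})$ | the MDP | Corollary 2 |

Scherrer (2013) preferred NSDPI to CPI by comparing upper bounds. The table gives a separation between the two kinds of output that no choice of stepsizes or distributions can remove. It is quadratic for $\tau=1$ and exponential for $\tau\ge2$.

It also shows that covering only the optimal policy has a cost. If all actions satisfy $P(\cdot|s,a)\le C\nu$, then $O(1+B/\ell)$ calls suffice for every $\gamma$ (see the end of Appendix B). If only $\pi_*$ does, no bound independent of $\gamma$ is possible.

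Several questions remain open. The hard instances have a number of actions that grows with $K$, $H$ and $1/\epsilon$, and the rates may differ for a fixed action set. Definition 1 excludes queries formed with negative coefficients, and Theorem 4 does not cover state-dependent weights. Finally, we have counted calls and not the samples needed to answer them.

## Appendix A. Proof of Theorem 1

**The instance.** Choose integers $D\ge\max(\tau,2)$ with $\gamma^D\le\epsilon$, and $N\ge DH/\epsilon$. Take a tree of depth $K$, with root $a_0$, in which every internal node has $N$ children. The actions are the nodes of the tree and one more action $\star$.

In a word over the actions, a *block* is a set of $\tau$ consecutive positions. A position holding a node $a$ is *erased* if some block lying after it contains neither $a$ nor an ancestor of $a$. Otherwise it is *live*. Positions holding $\star$ are not live. The word is *clean* if its live positions hold pairwise distinct nodes, none of which is the root.

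The states are the words of length $D$. The reward is 1 on clean words and 0 elsewhere. An action drops the first letter of the state and appends itself. If the result ends with $\star^\tau$, it is *reset* to $\star^D$. We write $s\cdot w$ for the state reached from $s$ by playing the word $w$. Both $\mu$ and $\nu$ are the point mass at $\star^D$, and $\pi_0$ always plays $a_0$.

We use two facts.

**(F1)** *The state $s\cdot w$ is clean if and only if the last $D$ letters of the concatenation $sw$ form a clean word.* The two words differ only at positions that precede a block $\star^\tau$. These positions are live in neither word, and the status of any other position depends only on its own letter and later ones.

**(F2)** *Let $a$ be either $\star$, or a non-root node such that neither $a$ nor any of its descendants occurs in $uw$. If $ubw$ is clean for some action $b$, then $uaw$ is clean.* Indeed, a block that erases a position of $u$ or $w$ still does so after the substitution, and $a$ repeats no node of $uw$.

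By (F1) and (F2), replacing an action by $\star$ never lowers a reward, so always playing $\star$ is optimal. This policy reaches $\star^D$ from every state in $\tau$ steps and stays there. The instance is therefore in $\mathcal M_\tau$, and $\mu v_*=H$.

**The answers.** The $k$-th answer is a constant policy that plays a child $a_k$ of $a_{k-1}$. Let $(\rho,v)$ be the $k$-th query. For each child $a$ of $a_{k-1}$, let $S_a$ be the set of states containing $a$ or one of its descendants. A state lies in at most $D$ of these $N$ sets, so we can choose $a_k$ with $\rho(S_{a_k})\le D/N\le\epsilon/H$.

Write $s\succeq s'$ if $r(s\cdot w)\ge r(s'\cdot w)$ for all words $w$ over $a_0,\dots,a_{k-1}$, including the empty word. The functions that are nondecreasing for $\succeq$ include $r$ and the constants, and they are closed under the operations of Definition 1. Hence $v$ is nondecreasing.

If $s\notin S_{a_k}$, then (F1) and (F2) give $s\cdot a_k\succeq s\cdot b$ for every action $b$. So $a_k$ is exactly greedy at $s$. On $S_{a_k}$ the greedy error is at most $H$. The answer is therefore valid.

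**The loss.** Identify $a_i$ with the letter $i$. A switching policy plays a sequence $x_1x_2\cdots$ over $\{0,\dots,K\}$. In such a sequence, a position is erased exactly when a later block consists of strictly larger letters. Since $\gamma^D\le\epsilon$,

$$\operatorname{loss}\ge1-(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(x_1\cdots x_t\text{ is clean})-\epsilon.\tag{2}$$

By the next lemma, the sum is at most $\sum_{t\le\Lambda_\tau(K)}\gamma^t$, which proves the theorem. For $\tau=1$, the counting is the classical argument for unique-maximum colourings of a path.

**Lemma 1.** *A sequence over $\{0,\dots,K\}$ has at most $\Lambda_\tau(K)$ nonempty clean prefixes.*

*Proof.* Call a position *useful* if it is live in some clean prefix. The last position of a clean prefix is useful, so it suffices to count useful positions. None of them holds the letter 0.

*Claim: between two useful positions $i<i'$ with the same letter $y$ lies a block of useful positions whose letters are distinct and larger than $y$.*

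Take a clean prefix in which $i'$ is live. In this prefix $i$ is erased. Among the blocks after $i$ in this prefix, choose one whose least letter $z$ is largest. Then $z>y$. All its positions are live, because a block erasing one of them would have least letter above $z$. They are therefore useful and hold distinct letters. The block does not contain $i'$, and it does not lie after $i'$ because $i'$ is live. This proves the claim.

Let $n_y$ be the number of useful positions with letter larger than $y$, and write $K=j\tau+c$ as before. By the claim, each of the $c$ largest letters is held by at most one useful position, so $n_{j\tau}\le c$. We show that for $0\le y\le K-\tau$,

$$n_y+\tau\le2(n_{y+\tau}+\tau).\tag{3}$$

Call a useful position *high* if its letter exceeds $y+\tau$. For $1\le h\le\tau$, consider a pair of successive useful occurrences of the letter $y+h$. Extend the block given by the claim to a maximal interval $I$ of positions with letters larger than $y+h$. This interval lies between the two occurrences. At most $\tau-h$ letters of the block are at most $y+\tau$, so $I$ has at least $h$ high positions. Charge the pair to the $h$-th high position of $I$ from the left.

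No position is charged twice. Pairs with the same $h$ have disjoint intervals. If $h<h'$ and the corresponding intervals $I$ and $I'$ meet, then $I'\subseteq I$. The position charged in $I'$ then has rank at least $h'>h$ among the high positions of $I$.

There are thus at most $n_{y+\tau}$ pairs, and at most $n_{y+\tau}+\tau$ useful positions with letters in $\{y+1,\dots,y+\tau\}$. This is (3). Applying it $j$ times gives $n_0+\tau\le2^j(c+\tau)$. ∎

## Appendix B. Proof of Theorem 2

From here on, $M=\max_{\rho\in\mathcal R}\rho v_*\le H$.

We start with the inequality behind the analyses of Bagnell et al. (2003) and Scherrer (2013). Suppose $u_t=v$ and, for $i=t-1,\dots,0$, we have $u_i=T_{\pi^{(i)}}u_{i+1}$ with $\pi^{(i)}=\mathcal G_\epsilon(\rho_i,u_{i+1})$. Let $e_i=Tu_{i+1}-u_i\ge0$. Then $u_i\ge T_{\pi_*}u_{i+1}-e_i$, so $u_0\ge T_{\pi_*}^tv-\sum_{i<t}(\gamma P_*)^ie_i$. If $\xi P_*^i\le C\rho_i$ for all $i<t$, it follows that

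$$\xi u_0\ge\xi T_{\pi_*}^tv-C\epsilon\sum_{i<t}\gamma^i.\tag{4}$$

Let $\sigma_j$ be the sequence after $j$ doublings, let $p_j=|\sigma_j|+\tau=(m+\tau)2^j$, and set

$$E_j=\max_{\rho\in\mathcal R}\rho(v_*-v_{\sigma_j})-\gamma^{p_j}M .$$

Every $\rho\in\mathcal R$ satisfies $\rho P_*^i\le C\nu_i$ for all $i$. Moreover,

$$v_*-T_{\pi_*}^mr=\sum_{i=m+1}^{p_0-1}\gamma^iP_*^ir+\gamma^{p_0}P_*^{p_0}v_*,$$

and $\rho P_*^{p_0}\in\mathcal R$. So (4) gives $E_0\le C\epsilon\sum_{i<m}\gamma^i+(\tau-1)\gamma^{m+1}$.

For a doubling step, write $\sigma=\sigma_j$ and $p=p_j$. We have $v_{\sigma\sigma'}=v_\sigma+\gamma^{p-\tau}P_\sigma(v_{\sigma'}-r)$. Apply (4) with $\xi=\rho P_\sigma$, and use $T^\tau_{\pi_*}v_\sigma-r\ge\gamma^\tau P_*^\tau v_\sigma$. This gives

$$\rho v_{\sigma\sigma'}\ge\rho v_\sigma+\gamma^p\,\xi P_*^\tau v_\sigma-C\epsilon\sum_{i=p-\tau}^{p-1}\gamma^i.\tag{5}$$

Since $\xi P_*^\tau\in\mathcal R$, we have $\xi P_*^\tau v_\sigma\ge M-B-E_j-\gamma^pM$. Hence

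$$E_{j+1}\le(1+\gamma^p)E_j+\gamma^pB+C\epsilon\sum_{i=p-\tau}^{p-1}\gamma^i,$$

and by induction

$$E_j\le C\epsilon\sum_{i<p_j-\tau}\gamma^i+(\tau-1)\gamma^{m+1}\sum_{l=0}^{2^j-1}\gamma^{lp_0}+B\sum_{l=1}^{2^j-1}\gamma^{lp_0}.$$

Now $p_0\ge m+1$ and $\gamma^{m+1}/(1-\gamma^{m+1})\le H/(m+1)$. So $E_J\le H\big(C\epsilon+(B+\tau-1)/(m+1)\big)$. The theorem follows because $\mu\in\mathcal R$ and rewards are nonnegative. ∎

If $\tau=1$ and all actions satisfy $P(\cdot|s,a)\le C\nu$, one may take $\sigma'=\pi_0\sigma$. Then (5) holds with $\xi P_{\pi_0}\in\mathcal R$ in place of $\xi P_*$. Doubling then costs no call, as stated in Section 5.

## Appendix C. Proof of Theorem 3

Use the instance of Appendix A with blocks of length $K+1$, but reset the state as soon as it ends with $\star^d$. Take $d=1$ in case (i) and $d=2$ in case (ii).

Always playing $\star$ earns reward 1 from step $d$ on. When $d=2$, it also maximizes the reward at step 1, by (F2) or by the reset. It is thus optimal, and the instance is in $\mathcal M_\tau$ for all $\tau\ge d$.

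Let $s$ be a state in the support of the $k$-th query. In case (i), $s=\star^D$. In case (ii), either $s=\star^D$ or $s$ ends with a node, and the only nodes in $s$ are among $a_0,\dots,a_{k-1}$. In both cases $s\notin S_{a_k}$. Moreover, no reset alters the state when we play one arbitrary action from $s$ and then only nodes. So (F1) holds for these plays, and $a_k$ is exactly greedy at $s$, as before. We conclude with (2), Lemma 1 and $\Lambda_{K+1}(K)=K$. ∎

## Appendix D. Proof of Theorem 4

We bound the sum in (2) when the letters are independent with law $w$.

(i) Give letter $k$ the weight $z_k=\gamma w_k$, and give a word the product of the weights of its letters. The words over $\{0,\dots,k\}$ have total weight $A_k=(1-z_0-\dots-z_k)^{-1}$. Let $F_k$ be the total weight of the clean ones. Then $F_0=1$, and the sum in (2) is $F_K$.

In a word over $\{0,\dots,k\}$, all occurrences of $k$ are live, and they erase every smaller letter before them. So, for $k\ge1$, the clean words containing $k$ are exactly the words $uku'$, where $u$ and $u'$ use smaller letters and $u'$ is clean. Hence

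$$F_k=(1+z_kA_{k-1})F_{k-1}=(2-q_k)F_{k-1},\qquad q_k=A_{k-1}/A_k\in(0,1].$$

We have $\prod_kq_k=A_0/H\ge1/H$. Applying the AM–GM inequality twice,

$$F_K\le\Big(2-\frac1K\sum_kq_k\Big)^K\le\big(2-H^{-1/K}\big)^K=H\,(1-\Gamma(K)).$$

(ii) Draw $t$ with $\Pr(t=i)=(1-\gamma)\gamma^i$, independently of the letters. By (2), it suffices to bound the probability that $x_1\cdots x_t$ is clean.

Let $y$ be the least letter with $\sum_{i>y}w_i\le f$. Then $F=\sum_{i\ge y}w_i\ge f$. The probability that some block consists of letters larger than $y$ is at most $\mathbb E[t]f^\tau\le Hf^\tau$. If there is no such block, all letters that are at least $y$ are live. In a clean word they must then be distinct.

The number of these letters is geometric, and takes each value with probability at most

$$\frac{1-\gamma}{1-\gamma+\gamma F}\le\frac1{Hf}.$$

Given that there are $j$ of them, they are i.i.d. on at most $K+1$ values. By Maclaurin's inequality, the uniform law maximizes the probability that they are distinct. That probability is therefore at most $\exp(-j(j-1)/(2K+2))$. Finally,

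$$\sum_{j\ge0}e^{-j(j-1)/(2K+2)}\le2+\int_0^\infty e^{-x^2/(2K+2)}\,dx\le2+\sqrt{2K+2}.\qquad∎$$

## Appendix E. Proof of Theorem 5

For a stationary policy $\pi$ and $\lambda\le\gamma$, define

$$g(\pi,\lambda)=(1-\lambda)\min_{\rho\in\mathcal R}\rho v_\pi^\lambda\in[0,1].$$

Then $\operatorname{loss}(\pi)\le M/H-g(\pi,\gamma)$.

**The annealing phase.** Let $\tau=1$, $v_k=v_{\bar\pi_k}^{\gamma_k}$, $x_k=\min_{\rho\in\mathcal R}\rho v_k$ and $z=(1-q)(1-\gamma_k)$. The stepsize ensures that $\gamma_{k+1}P_{\bar\pi_{k+1}}=\gamma_kP_{\bar\pi_k}+zP_{\pi'}$. Therefore

$$v_{k+1}=v_k+z(I-\gamma_kP_{\bar\pi_k})^{-1}P_{\pi'}v_{k+1}.$$

As $v_{k+1}\ge0$, this gives $v_{k+1}\ge v_k$. Let $e=Tv_k-T_{\pi'}v_k\ge0$, so that $P_{\pi'}v_k\ge P_*v_k-e/\gamma$. For $\rho\in\mathcal R$ and $d=d^{\gamma_k}_{\bar\pi_k,\rho}$, we obtain

$$\rho v_{k+1}\ge\rho v_k+(1-q)\,d\,(P_*v_k-e/\gamma).$$

Here $dP_*\in\mathcal R$ and $d\le Cd^{\gamma_k}_{\bar\pi_k,\nu}$. Thus $x_{k+1}\ge(2-q)x_k-(1-q)C\epsilon/\gamma$, and

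$$x_K\ge(2-q)^Kx_0-\big((2-q)^K-1\big)C\epsilon/\gamma .$$

We have $(2-q)^K\le q^{-K}\le H$ and $(H-1)/\gamma=H$. Multiplying by $1-\gamma=q^K(1-\gamma_0)$ gives

$$g(\bar\pi_K,\gamma)\ge\big(1-(1-q)^2\big)^Kg(\bar\pi_0,\gamma_0)-C\epsilon.\tag{6}$$

On $\mathcal M_1$ with $\gamma_0=0$, we have $g(\bar\pi_0,0)=\nu r=M/H\le1$. This proves (i).

**The initial phase.** The following bound holds for every $\tau$. For $\lambda\le\gamma$, we have

$$v_{\pi_*}^\lambda=v_*-(\gamma-\lambda)(I-\lambda P_*)^{-1}P_*v_* .$$

Also $v_*\le\tau+M$ at every state, and $\rho v_*\ge M-B$ on $\mathcal R$. Hence

$$g(\pi_*,\lambda)\ge M/H-(1-\lambda)(B+\tau).\tag{7}$$

Now let $\tau=1$, and set $H_0=1/(1-\gamma_0)=4(B+1)/\ell$ and $\epsilon_0=\ell/(8CH_0)$. Valid answers for $\gamma$ are also valid for $\gamma_0$. Run CPI with discount $\gamma_0$ and threshold parameter $\epsilon_0$. By Theorem 2(ii) of Scherrer (2013), which follows Kakade and Langford (2002), it stops after at most $72\gamma_0H_0^2/\epsilon_0^2$ updates. Its stopping rule ensures that the advantage of the last answer over the output $\bar\pi_0$, averaged under $d^{\gamma_0}_{\bar\pi_0,\nu}$, is at most $\epsilon_0$.

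Let $e=r+\gamma_0\max_aP_av_0-v_0\ge0$. Then $d^{\gamma_0}_{\bar\pi_0,\nu}\,e\le2\epsilon_0$, so $\nu e\le2H_0\epsilon_0$. We also have $v^{\gamma_0}_{\pi_*}-v_0\le\sum_i(\gamma_0P_*)^ie$, and $\rho P_*^i\le C\nu$ for $\rho\in\mathcal R$. With (7),

$$g(\bar\pi_0,\gamma_0)\ge M/H-(B+1)/H_0-2CH_0\epsilon_0=M/H-\ell/2 .$$

Since $1-q\le\log(H)/K$, inequality (6) bounds the final loss by $\ell/2+\log^2(H)/K+C\epsilon\le\ell$. ∎

## Appendix F. Proof of Theorem 6

The scheme doubles the horizon in stages, changing only a fraction $f$ of the mixture at each stage. Fix a mixture $\pi$ of known policies, a discount $\lambda\in(0,\gamma]$ and $f\in(0,1]$. Put $W=1/(1-\lambda)$ and $n=1+\lambda fW$. Let $u_*$ be the optimal $\lambda$-discounted value of the MDP with kernels $(1-f)P_\pi+fP_a$.

**Lemma 2.** *For $\lambda'\le\lambda$ and $\rho\in\mathcal R$,*

$$(1-\lambda)\rho u_*\ge g(\pi,\lambda')-(\lambda-\lambda')\,\tau(\lambda f)^{-\tau}.$$

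*Proof.* Let $b=\min_su_*(s)$, $x=\min_{\rho\in\mathcal R}\rho u_*$ and $h=u_*-b\ge0$. The Bellman equation gives $u_*\ge\lambda(1-f)b+\lambda fP_*u_*$. As $(1-\lambda)b\le1$, we get $h\ge\lambda fP_*h-1$, and so $h\ge(\lambda f)^\tau P_*^\tau h-\tau$. At a state where $h=0$, this yields $x-b\le\tau(\lambda f)^{-\tau}$.

The Bellman equation also gives

$$u_*\ge r+\lambda P_\pi u_*\ge r+\lambda'P_\pi u_*+(\lambda-\lambda')b .$$

Applying $(I-\lambda'P_\pi)^{-1}$, we obtain $(1-\lambda')x\ge g(\pi,\lambda')+(\lambda-\lambda')b$. Combining the two inequalities proves the lemma. ∎

The next lemma first runs Policy Search by Dynamic Programming. It then replaces a reference policy by a mixture little by little, an idea taken from Daumé et al. (2009) and Ross and Bagnell (2010).

**Lemma 3.** *For $\delta\in(0,1)$, a scheme that knows the MDP finds, in $O(n^2/\delta)$ calls, a mixture $\pi^+=(1-f)\pi+f\theta$ with*

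$$\nu(u_*-v^\lambda_{\pi^+})\le2\delta W+2n\epsilon .$$

*Proof.* Let $R=(I-\lambda(1-f)P_\pi)^{-1}$ and $\beta=1-1/n\le\gamma$. The matrix $Q=(1-\lambda+\lambda f)R$ is stochastic, and $\beta Q=\lambda fR$. The operator $U_\theta v=Rr+\beta QP_\theta v$ is a monotone contraction that preserves the range $[0,W]$. Its fixed point is $v^\lambda_{(1-f)\pi+f\theta}$.

For $\pi'=\mathcal G_\epsilon(\xi Q,v)$, the error $e=\beta Q(\max_aP_av-P_{\pi'}v)$ satisfies

$$0\le e\le W,\qquad\xi e\le\epsilon,\qquad U_\theta v-U_{\pi'}v\le e\ \text{ for all }\theta.\tag{8}$$

*First phase.* Let $\theta_*$ be a stationary policy attaining $u_*$. Set $m=\lceil n\log(1/\delta)\rceil$ and $y_0=0$. For $i=1,\dots,m$, let

$$\pi^{(i)}=\mathcal G_\epsilon\big(\nu(QP_{\theta_*})^{m-i}Q,\;y_{i-1}\big),\qquad y_i=U_{\pi^{(i)}}y_{i-1}.$$

By (8), $u_*-y_i\le\beta QP_{\theta_*}(u_*-y_{i-1})+e_i$, where $e_i$ is the error of the $i$-th call. Hence $\nu(u_*-y_m)\le\delta W+n\epsilon$.

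*Second phase.* Let $\bar Uv=Rr+\beta Q\max_iP_{\pi^{(i)}}v$ and $L=\lceil n^2/\delta\rceil$. Given $\pi'_1,\dots,\pi'_k$, let $u_k$ be the fixed point of

$$\Phi_k=\Big(1-\frac kL\Big)\bar U+\frac1L\sum_{i\le k}U_{\pi'_i}.$$

Monotonicity gives $u_0\ge y_m$. All the functions $y_i$ and $u_k$ are allowed by Definition 1.

For $k<L$, let $\chi$ be a state-dependent choice among the $\pi^{(i)}$ that attains the maximum in $\bar Uu_k$. Set $\theta_k=(1-k/L)\chi+\frac1L\sum_{i\le k}\pi'_i$, so that $U_{\theta_k}u_k=u_k$. With the notation $d_\theta=(1-\beta)\nu(I-\beta QP_\theta)^{-1}$, call

$$\pi'_{k+1}=\mathcal G_\epsilon(d_{\theta_k}Q,\,u_k).$$

Let $\theta'=\theta_k+(\pi'_{k+1}-\chi)/L$, and let $u'$ be the fixed point of $U_{\theta'}$. Since $U_{\theta'}\le\Phi_{k+1}$, we have $u'\le u_{k+1}$. The kernels $QP_{\theta'}$ and $QP_{\theta_k}$ are within $1/L$ in total variation, so $d_{\theta'}$ and $d_{\theta_k}$ are within $n/L$. By (8),

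$$\nu(u_{k+1}-u_k)\ge\nu(u'-u_k)=n\,d_{\theta'}(U_{\theta'}u_k-u_k)\ge-\frac nL\,d_{\theta'}e\ge-\frac nL\Big(\epsilon+\frac{nW}L\Big).$$

Summing over $k$ gives $\nu u_L\ge\nu u_0-n\epsilon-\delta W$. Finally, $u_L=v^\lambda_{\pi^+}$ for $\theta=\frac1L\sum_i\pi'_i$. ∎

**The stages.** Let $\delta=\ell/(42C)$ and $I=\lfloor\frac34\log_2H\rfloor$. For $j=I,\dots,0$, set

$$W_j=2^{-j}H,\qquad\lambda_j=1-1/W_j,\qquad\delta_j=2^{-j/4}\delta .$$

Stage $j$ applies Lemma 3 with $\lambda_j$ and $\delta_j$, and produces a mixture $\hat\pi_j$. Write $g_j=g(\hat\pi_j,\lambda_j)$, and let $n_j$ be the value of $n$ at that stage. Since $u_*\ge v^\lambda_{\pi^+}$, the bound of Lemma 3 extends to every $\rho\in\mathcal R$ at the cost of a factor $C$.

Stage $I$ uses $f=1$, so that $u_*\ge v_{\pi_*}^{\lambda_I}$ and $n_I=W_I$. By (7),

$$g_I\ge M/H-(B+\tau)/W_I-2C\delta_I-2C\epsilon .$$

Stage $j<I$ uses $\pi=\hat\pi_{j+1}$ and the fraction $f$ given by $\lambda_jf=(\tau/(\delta_jW_j))^{1/\tau}$. We have $W_j\ge H^{1/4}$ and $\delta_jW_j\ge\delta H^{1/16}$. So $f\le1$ for large $H$, and $\sum_{j<I}n_j/W_j=o(1)$. Since $\lambda_j-\lambda_{j+1}=1/W_j$, Lemmas 2 and 3 give

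$$g_j\ge g_{j+1}-\delta_j-2C\delta_j-2C\epsilon\,n_j/W_j .$$

Now $\lambda_0=\gamma$ and $\sum_j\delta_j\le7\delta$. For large $H$, we conclude that

$$\operatorname{loss}(\hat\pi_0)\le21C\delta+2C\epsilon+o(1)\le\ell .$$

It remains to count the calls. Stage $I$ makes $O(W_I^2/\delta_I)=O(H^{11/16})$ of them. Since $\tau\ge2$, stage $j<I$ makes

$$O\big(W_j^{2-2/\tau}\delta_j^{-1-2/\tau}\big)=O\big(2^{-j/2}H^{2-2/\tau}\big).$$

The total is $O(H^{2-2/\tau})$. ∎
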